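# Information Monotonicity in Neural Networks by Rounding Down

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness measures how much a prediction reveals about its target, and every convex function on the probability simplex generates one such measure. Popordanoska et al. (2024) proved that sharpness is an f-divergence which cannot increase from one network layer to the next. Existing routes to this theorem pass through the data processing inequality, Jensen's inequality for integrals, or a proper loss representing the convex function. We give a half-page proof that needs none of them. After a shift and a homogeneous extension, the associated entropy is increasing in every coordinate, so it suffices to round posterior probabilities down. The proof covers *all* real-valued convex functions on the simplex, including discontinuous ones, and uses nothing about convexity beyond its definition.

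## 1 Introduction

Probabilistic classifiers are trained and compared with proper scoring rules (Gneiting and Raftery, 2007). Up to a constant, the resulting risk is a calibration error minus a sharpness term (Bröcker, 2009). For the log loss, sharpness is the mutual information between prediction and target, which further processing cannot increase.

Popordanoska et al. (2024) extend this **information monotonicity** to the sharpness generated by any convex function $F$. The result is their Theorem 6.2, the only statement of that paper labelled as a theorem. Its proof imports the data processing inequality for multi-distribution f-divergences. The usual proofs of that inequality rest on supporting hyperplanes, which need extra care on the boundary of the simplex.

In this work, we prove the theorem by using the coordinatewise order of probability vectors instead. Table 1 compares the ingredients.

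**Table 1:** Routes to information monotonicity.

| Route | Main ingredients | Covers directly |
|---|---|---|
| Conditional Jensen inequality, textbook proof | Separation theorem, countable family of affine minorants | Lower semicontinuous $F$ |
| Score decomposition (Bröcker, 2009) | A strictly proper loss with entropy $-F$ | $F$ for which such a loss is given |
| Partitions (Sayer and Williamson, 2026) | Jensen's inequality for the perspective, partition formula | Two distributions |
| Rounding down (this work) | Definition of convexity | Every convex $F$ |

We make two **contributions**:

1. We prove the full theorem from first principles, including the f-divergence representation and the bound by the statistical information of the task. The entire proof is Appendix A.
2. As a supplement, we examine the estimator proposed in the same paper. We prove consistency and asymptotic unbiasedness under explicit assumptions, and show that the claimed $\mathcal O(n^{-1})$ bias does not hold for every Bregman divergence.

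## 2 Related work

We first review earlier proofs and then credit the ideas that we reuse.

DeGroot (1962) measured information by the expected reduction of a concave uncertainty function. Györfi and Nemetz (1978) studied f-divergences of several distributions and their monotonicity. García-García and Williamson (2012) and Duchi et al. (2018) connect the two notions.

The standard short derivation of monotonicity combines the tower property with the conditional Jensen inequality, for which see Pfanzagl (1974). Quoting that inequality leaves out all the work, since its integrated form is equivalent to the theorem (Section 4.2). Bröcker (2009) instead writes the loss of sharpness as an expected score divergence. This is short once a proper loss is given. To reach every convex $F$, however, one must first construct a measurable loss from extended subgradients (cf. Waggoner, 2021). Most recently, Sayer and Williamson (2026) combine homogeneity with Jensen's inequality and a supremum over partitions.

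Our ingredients are individually familiar. Homogeneous entropies go back to McCarthy (1956); see also Ovcharov (2018). Roselli and Willem (2002) treat Jensen's inequality for homogeneous functions. It is folklore that nonnegative superadditive functions are increasing, and discrete approximation is a textbook route to Jensen's inequality for continuous functions. We contribute their combination, in which monotonicity makes continuity unnecessary. We are not aware of an earlier proof of the theorem along these lines.

## 3 Sharpness and f-divergences

Let $\Delta^k\subset\mathbb R^k$ be the probability simplex with vertices $e_1,\dots,e_k$. Let $X$ be the feature variable and $Y$ the one-hot encoded target. We write $\pi=\mathbb E[Y]$ and assume $\pi_y>0$ for all $y$, so that class-conditional distributions are defined.

Let $F\colon\Delta^k\to\mathbb R$ be convex, with Bregman divergence $D_F(p,q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle$. The **sharpness** of a classifier $g$ with values in $\Delta^k$ is

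$$
\operatorname{SHARP}_F(g):=\mathbb E\big[D_F(\mathbb E[Y\mid g(X)],\pi)\big]=\mathbb E\big[F(\mathbb E[Y\mid g(X)])\big]-F(\pi). \tag{1}
$$

The second equality holds because the linear term has mean zero. Any fixed vector may therefore replace $\nabla F(\pi)$, and no differentiability is needed. The **statistical information** of the task is

$$
\operatorname{SI}_F(X;Y):=\mathbb E\big[F(\mathbb E[Y\mid X])\big]-F(\pi). \tag{2}
$$

For a convex $f\colon[0,\infty)^k\to(-\infty,\infty]$ with $f(1,\dots,1)=0$, the **f-divergence** of $P_1,\dots,P_k\ll P$ is

$$
I_f(P_1,\dots,P_k\,\|\,P):=\int f\Big(\frac{\mathrm dP_1}{\mathrm dP},\dots,\frac{\mathrm dP_k}{\mathrm dP}\Big)\,\mathrm dP .
$$

The relevant generator is $F^Y(x):=F(\pi_1x_1,\dots,\pi_kx_k)-F(\pi)$, set to $+\infty$ when the argument of $F$ is outside the simplex.

## 4 Information monotonicity in neural networks

This section states the results and explains the idea. Appendix A contains the proofs.

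### 4.1 An increasing entropy

Convexity gives $F\le M:=\max_yF(e_y)$. We extend the nonnegative entropy $M-F$ to $[0,\infty)^k$ by

$$
H(sp):=s\,\big(M-F(p)\big),\qquad s\ge0,\ p\in\Delta^k. \tag{3}
$$

Convexity of $F$ makes $H$ superadditive, and since $H\ge0$, it is also increasing. Rounding each coordinate down to a power of $t<1$ therefore retains at least a fraction $t$ of $H$. After rounding, a conditional expectation is a sum, to which superadditivity applies. This yields the following preliminary step.

**Proposition 4.1 (Conditioning on the simplex).** *Every convex $F\colon\Delta^k\to\mathbb R$ is Borel measurable. For every random vector $U$ in $\Delta^k$ and every random element $Z$, the variable $F(U)$ is integrable and*

$$
\mathbb E\big[F(\mathbb E[U\mid Z])\big]\le\mathbb E\big[F(U)\big].
$$

### 4.2 Monotonicity across layers

Applying the proposition to the posterior at each layer gives the main result. We state it with the additional upper bound from the appendix of the original paper.

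**Theorem 4.2 (Information monotonicity; Popordanoska et al., 2024).** *Let $F\colon\Delta^k\to\mathbb R$ be convex, and let $g=h_l\circ\dots\circ h_1$ be a classifier whose layers are measurable maps between arbitrary measurable spaces. Put $Z_0=X$ and $Z_i=h_i(Z_{i-1})$. Let $P^i$ be the law of $Z_i$, let $P^i_y$ be its law given $Y=e_y$, and write $I_i:=I_{F^Y}(P^i_1,\dots,P^i_k\,\|\,P^i)$. Then*

$$
\operatorname{SHARP}_F(g)=I_l\le I_{l-1}\le\dots\le I_1\le I_0=\operatorname{SI}_F(X;Y).
$$

Conversely, the theorem contains the inequality of Proposition 4.1. To see this, take $X=(U,Z)$, draw $Y$ with class probabilities $U$, and let $g(X)=\mathbb E[U\mid Z]$. This is why we prove the proposition rather than cite it.

For an example beyond the reach of affine minorants, let $k\ge2$ and let $F$ equal $1$ at the vertices and $0$ elsewhere. This function is convex, but the supremum of its affine minorants is identically zero. Here the theorem says that the probability of knowing the label with certainty cannot grow with depth. Our proof needs no separate case for it, because rounding preserves which coordinates vanish.

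## 5 Statistical properties

Popordanoska et al. (2024, Section 5) also analyze an estimator of the refinement $\operatorname{REF}_F(g)=-\mathbb E[F(\eta(g(X)))]$, where $\eta(z)=\mathbb E[Y\mid g(X)=z]$. That analysis is independent of Theorem 4.2. We record what we can prove about it.

### 5.1 Consistency and asymptotic unbiasedness

Given an i.i.d. sample $(x_j,y_j)_{j\le n}$, put $z_j=g(x_j)$. Let $K_b(z,u)$ be the Dirichlet density with parameters $u_y/b+1$, evaluated at $z$. The estimator is

$$
\widehat{\operatorname{REF}}_F(g)=-\frac1n\sum_{i=1}^nF(\hat\eta_i),\qquad
\hat\eta_i=\frac{\sum_{j\ne i}K_b(z_i,z_j)\,y_j}{\sum_{j\ne i}K_b(z_i,z_j)} .
$$

**Proposition 5.1 (Consistency).** *Let $F$ be continuous, let $g(X)$ have positive coordinates almost surely, and let $\eta$ be continuous at almost every point under the law of $g(X)$. If $b=b_n\to0$ and $nb^{(k-1)/2}\to\infty$, then*

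$$
\mathbb E\big|\widehat{\operatorname{REF}}_F(g)-\operatorname{REF}_F(g)\big|\to0 .
$$

This gives both consistency and asymptotic unbiasedness. The calibration error estimator is the empirical risk minus $\widehat{\operatorname{REF}}_F(g)$, so it inherits both whenever the loss is integrable. The proof in Appendix B follows the classical pattern for local averaging (Stone, 1977). For earlier results on Dirichlet kernel regression, see Popordanoska et al. (2022) and Genest and Ouimet (2024).

### 5.2 Rate of bias

The original analysis claims a bias of $\mathcal O(n^{-1})$ for every Bregman generator. This is false in that generality. Let $k=2$, let $Y$ be uniform, let $g\equiv(\frac12,\frac12)$, and take the continuously differentiable, strictly convex function

$$
F(p)=|p_1-\tfrac12|^{3/2}+|p_2-\tfrac12|^{3/2}.
$$

The refinement is zero, and all kernel weights are equal for every bandwidth. With $m=n-1$ and $B\sim\operatorname{Bin}(m,\frac12)$, the absolute bias is

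$$
2\,\mathbb E\big|\tfrac Bm-\tfrac12\big|^{3/2}\ \ge\ 2m^{-3/4}\,\mathbb P\big(|\tfrac Bm-\tfrac12|\ge m^{-1/2}\big).
$$

By the central limit theorem, this probability has a positive limit. The bias is thus at least of order $n^{-3/4}$. The Taylor expansion in the original argument requires a second derivative, which this $F$ lacks.

## 6 Discussion and conclusions

We proved information monotonicity for every convex generator by making the entropy increasing and rounding posteriors down. The same step supplies measurability and integrability. The proof also applies to stochastic layers, provided $Z_i$ is conditionally independent of $Y$ given $Z_{i-1}$, since the tower identity in Appendix A.2 remains valid.

Two limitations remain. First, our simplification concerns the theorem as stated, for all convex $F$. For one given loss, such as the Brier score, the argument of Bröcker (2009) is equally short. Second, we establish no convergence rate for the estimator, and our counterexample does not concern the Brier score or the log loss.

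## A Proofs for information monotonicity

Inequalities between vectors are coordinatewise.

### A.1 Proof of Proposition 4.1

The function $H$ in (3) is nonnegative and satisfies $H(ax)=aH(x)$ for $a\ge0$. Multiplying the convexity inequality for $F$ by $s+s'$ gives $H(sp+s'q)\ge H(sp)+H(s'q)$. Hence, for countably many scalars $a_j\ge0$ and vectors $v_j\ge0$,

$$
x\ge\sum_ja_jv_j\quad\Longrightarrow\quad H(x)\ge\sum_ja_jH(v_j). \tag{4}
$$

Indeed, $x$ is any finite partial sum plus a nonnegative remainder, and $H$ of the remainder is nonnegative.

Fix $t\in(0,1)$. For $p\in\Delta^k$, let $r_t(p)$ round each nonzero coordinate down to an integer power of $t$, leaving zeros unchanged. The map $r_t$ is Borel, takes countably many values, and satisfies $tp\le r_t(p)\le p$. By (4),

$$
tH(p)\le H(r_t(p))\le H(p). \tag{5}
$$

On the simplex, $H=M-F$ is thus the pointwise limit of the Borel functions $H\circ r_t$ as $t\uparrow1$. So $F$ is Borel.

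Now put $V=r_t(U)$. Almost surely,

$$
\mathbb E[U\mid Z]\ \ge\ \mathbb E[V\mid Z]=\sum_v\mathbb P(V=v\mid Z)\,v .
$$

Apply (4), take expectations, and use (5):

$$
\mathbb E\big[H(\mathbb E[U\mid Z])\big]\ \ge\ \sum_v\mathbb P(V=v)\,H(v)\ =\ \mathbb E[H(V)]\ \ge\ t\,\mathbb E[H(U)].
$$

Letting $t\uparrow1$ proves the inequality. For constant $Z$, it gives $0\le\mathbb E[H(U)]\le H(\mathbb E[U])<\infty$, which proves integrability. $\square$

### A.2 Proof of Theorem 4.2

Let $\eta^i(z)=\mathbb E[Y\mid Z_i=z]\in\Delta^k$ and $U_i=\eta^i(Z_i)$. For every measurable set $A$,

$$
\pi_yP^i_y(A)=\mathbb P(Y=e_y,\,Z_i\in A)=\int_A\eta^i_y\,\mathrm dP^i .
$$

Thus $\pi_y\,\mathrm dP^i_y/\mathrm dP^i=\eta^i_y$, and the definition of $F^Y$ gives

$$
I_i=\mathbb E[F(U_i)]-F(\pi).
$$

(This use of Bayes' rule is the same as in the original proof.) The two equalities of the theorem are now (1) and (2).

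Since $Z_i$ is a function of $Z_{i-1}$, the tower property gives $U_i=\mathbb E[U_{i-1}\mid Z_i]$. Proposition 4.1 then yields $I_i\le I_{i-1}$. $\square$

## B Proof of Proposition 5.1

The function $F$ is bounded and uniformly continuous. By symmetry, and the law of large numbers for $F(\eta(z_j))$, it suffices to show that $\hat\eta_n-\eta(z_n)\to0$ in probability. By dominated convergence, we may condition on $z_n=z$ for $P$-almost every $z$, where $P$ is the law of $g(X)$.

For Radon measures $\lambda,P$ on $\mathbb R^d$, the ratio $\lambda(B(z,r))/P(B(z,r))$ has a finite limit as $r\to0$ for $P$-almost every $z$ (Mattila, 1995, Theorem 2.12). Take $\lambda$ to be Lebesgue measure on the affine hull of $\Delta^k$. We may then fix a $z$ with positive coordinates such that $\eta$ is continuous at $z$ and $P(B(z,r))\ge cr^{k-1}$ for some $c>0$ and all small $r$.

**Kernel bounds.** Let $\varphi(u)=\log\big(K_b(z,u)/K_b(z,z)\big)$. On the simplex, up to a constant independent of $u$,

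$$
\varphi(u)=\sum_y\Big[\frac{u_y}{b}\log\frac{z_y}{b}-\log\Gamma\Big(\frac{u_y}{b}+1\Big)\Big].
$$

For $s>0$, the digamma function $\psi=(\log\Gamma)'$ satisfies

$$
\log s<\psi(s+1)<\log s+\frac1s,\qquad \frac1{s+1}<\psi'(s+1)<\frac1s .
$$

Hence the $y$-th summand has first derivative in $(-1/z_y,0)$ at $u_y=z_y$. For $b\le1$, its second derivative lies between $-1/(bu_y)$ and $-1/(2b)$. Put $C=2\sum_y1/z_y$. For $\sqrt b\le\min_yz_y/2$, Taylor's theorem gives

$$
\varphi(u)\le C-\frac{\|u-z\|^2}{4b}\quad\text{on }\Delta^k,\qquad\qquad
\varphi(u)\ge-C\quad\text{if }\|u-z\|\le\sqrt b .
$$

**Weights.** Write $\hat\eta_n=\sum_{j<n}w_jy_j$, where $w_j=e^{\varphi(z_j)}/S$ and $S=\sum_{j<n}e^{\varphi(z_j)}$. The number of $z_j$ within distance $\sqrt b$ of $z$ is binomial, with mean at least $c(n-1)b^{(k-1)/2}\to\infty$. By Chebyshev's inequality, there is $c'>0$ such that $S\ge c'nb^{(k-1)/2}$ with probability tending to one. On this event, for every fixed $\delta>0$,

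$$
\max_jw_j\le\frac{e^C}{c'nb^{(k-1)/2}}\to0,\qquad
\sum_{j:\,\|z_j-z\|>\delta}w_j\le\frac{e^{C-\delta^2/(4b)}}{c'b^{(k-1)/2}}\to0 .
$$

**Conclusion.** Given the $z_j$, the vector $\sum_jw_j(y_j-\eta(z_j))$ has mean squared norm at most $\sum_jw_j^2\le\max_jw_j$. It therefore tends to zero in probability. The second bound and the continuity of $\eta$ at $z$ give $\sum_jw_j\eta(z_j)\to\eta(z)$ in probability. Adding the two limits shows that $\hat\eta_n\to\eta(z)$ in probability. $\square$
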